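# Labels versus Solver Calls in Decision-Focused Sequential Experimental Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data collector for a predict-then-optimize pipeline can save labels by consulting the downstream linear program, but every consultation is a solver call. We study the exchange rate between these two resources.

***Methodology/results:*** Under a margin condition with exponent at most one, we determine the minimax number of labels for every solver budget and every dimension $d$, up to logarithmic factors. Without solver calls, no sequential design has a better minimax rate than i.i.d. sampling. For margin exponent one and hypothesis classes of moderate size, about $n^{(d-1)/(d+3)}$ calls are necessary and sufficient to make optimal use of $n$ labels.

***Managerial implications:*** A solver budget is best spent in two places: on a one-time map of the cost directions, and on designs that remain ambiguous after many replications. In high dimension, there is a wide range in which doubling the calls halves the labels.

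## 1. Introduction

In predict-then-optimize, a fitted model supplies the cost vector of a linear program and is judged by the resulting decisions. Labels are most valuable where a small prediction error changes the decision. Locating those designs seems to require solving the program many times.

Wan, Liu, Grigas, and Shen (2026) made this tension explicit. They set aside an uncertainty metric based on decision loss because it needs too many solver calls. They replaced it with the disagreement among normalized predictions, which needs none, and proved a sample complexity of $\tilde O(\epsilon^{-2})$. Their work leaves open what is lost by avoiding the solver, and how much solving would recover it:

***How many labels does decision-focused design need when it may call the solver only $q$ times?***

This paper answers the question in the minimax sense. The contributions are as follows.

- We give an algorithm and a matching lower bound for every $q$ and $d$ (Theorems 1 and 2). The logarithmic factors depend neither on $d$ nor on the number of vertices of the feasible region.
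- We show that no solver-free design, directional or otherwise, improves the minimax rate of i.i.d. sampling (Corollary 1).
- We identify the budget at which further calls stop helping. For margin exponent one, it is about one call per label in high dimension and $n^{(d-1)/(d+3)}$ calls in fixed dimension (Corollaries 2 and 3).
- We develop two tools for certifying decisions. One compiles solver answers into a reusable map of cost directions (Lemma 2). The other certifies the regrets of all decisions at once with logarithmically many calls, in any dimension (Lemma 4).

The rest of this section gives the setting, an example and related work. Section 2 presents the algorithm, Section 3 the lower bound, and Section 4 a discussion of the assumptions. Section 5 concludes. All proofs are in the appendix.

### 1.1. Sequential Design with a Solver Budget

Let $\mathcal X$ be a finite set of designs with known distribution $\mu$. Each experiment at $x$ returns an independent label $c\in\mathbb R^d$, where $d\ge2$. The label has Euclidean norm $\|c\|\le1$ and mean $f(x)$. A design may be repeated.

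The feasible region $S$ is a polytope with more than one point, contained in the ball of radius $1/2$ about the origin. A *solver call* at $u\in\mathbb R^d$ returns $w^*(u)\in\arg\min_{w\in S}u^\top w$, with ties broken by a fixed ordering of the vertices. Write
$$\varphi(u)=u^\top w^*(u),\qquad r_u(w)=u^\top w-\varphi(u).$$
The Smart Predict-then-Optimize (SPO) loss of Elmachtoub and Grigas (2022) is $\ell_{\rm SPO}(\hat c,c)=r_c(w^*(\hat c))$. The regret of a predictor $h$ is
$$\mathrm{Reg}(h)=\mathbb E\,\ell_{\rm SPO}(h(x),f(x)),$$
which is its SPO risk minus that of $f$. The hypothesis class $\mathcal H$ satisfies $\log|\mathcal H|\le D$, where $D\ge1$.

The distance to degeneracy $\nu_S(u)$ is the distance from $u$ to the set of cost vectors with more than one minimizer (El Balghiti et al. 2022). It is 1-Lipschitz, positively homogeneous and at most $\|u\|$. The solver's answer is constant on the open ball of radius $\nu_S(u)$ about $u$, so
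$$r_u(w)\ge\nu_S(u)\,\|w-w^*(u)\|\qquad\text{for all }w\in S.\tag{1}$$
We abbreviate $\nu(x)=\nu_S(f(x))$.

**Assumption 1 (Margin).** For some $K\ge1$ and $\gamma\in(0,1]$, we have $\mu\{\nu(x)\le t\}\le Kt^\gamma$ for all $t>0$.

**Condition 1 (Wan et al. 2026).** Some $h^*\in\mathcal H$ has $\mathrm{Reg}(h^*)=0$.

An *$(n,q)$-design* knows $\mu,\mathcal H,K$ and $\gamma$. It adaptively interleaves at most $n$ experiments and $q$ solver calls, and these calls are its only access to $S$ during data collection. It then trains a predictor with unrestricted access to $S$. Section 4 also treats the case where training calls are counted.

Let $N(\epsilon,q)$ be the least $n$ with the following property. For every $(\mathcal X,\mu,\mathcal H)$ with $\log|\mathcal H|\le D$, some $(n,q)$-design attains regret at most $\epsilon$ with probability at least $0.9$ on every instance satisfying Assumption 1 and Condition 1.

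The symbols $\tilde O$ and $\tilde\Theta$ hide constants depending on $K$ and fixed powers of $\log(D/\epsilon)$ and $\log(1/\delta)$. Constants denoted by $C$, $C_i$ and $c_i$ are absolute.

### 1.2. Application Example: Outsourced Labeling for Job Assignment

A firm assigns five tasks to four language models, as in Wan et al. (2026), so $d=20$. A vendor collects human scores of the outputs. The vendor does not see the firm's constraints, but may submit a limited number of cost vectors and receive the optimal assignments.

Suppose $\gamma=1$. With no submissions, the best worst-case guarantee takes about $D\epsilon^{-3/2}$ labels. With $D/\epsilon$ submissions, about $D/\epsilon$ labels suffice. Theorems 1 and 2 give the price of every budget in between.

### 1.3. Related Work

*Decision-focused learning.* Hu, Kallus, and Mao (2022) prove the supervised rate $n^{-(1+\gamma)/(2+\gamma)}$ under a related margin condition, and faster rates when pointwise estimation is possible. Solver calls during training have been reduced by caching solutions (Mulamba et al. 2021) and removed by a surrogate loss (Wan and Liu 2026). These works take the data as given.

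*Sequential design.* Liu et al. (2023) select labels by distance to degeneracy, with $S$ known. Krishnamurthy et al. (2019) treat cost-sensitive classification through disagreement coefficients. For binary classification, Hanneke and Yang (2015) build on the repeated queries of Kääriäinen (2006) and improve the passive exponent $(2+\gamma)/(1+\gamma)$ to $2/(1+\gamma)$. These exponents are the two ends of our trade-off, and adaptive replication is their idea. Our contribution is the dependence on the solver budget, which none of these papers studies.

*Borrowed techniques.* Lemma 2 applies the approximation idea of Dudley (1974) and Bronshtein and Ivanov (1975) to slices of $S$. The slicing is inspired by Zajíček's (1979) description of the singular set of a convex function. Lemma 4 is related to methods that run an optimizer on noisy perturbations (Katz-Samuels et al. 2020, Wainwright 2025). Our estimator follows the multilevel principle of Giles (2008), and the lower bound uses Assouad's method. The quantity $n^{(d-1)/(d+3)}$ also appears in Guntuboyina (2012), as the number of vertices used to estimate a convex body from noisy support values.

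## 2. Algorithm and Performance Guarantees

### 2.1. Algorithm Motivation

For $q\ge1$, define
$$\mathcal U_q=\{(v,\ell):0<v\le\ell\le1,\ \ q^2\ell^dv^{d-2}\le1\},\qquad A=\frac{D\ell v^\gamma}{\epsilon},\qquad s_\ell=\Big(\frac\epsilon\ell\Big)^{\frac1{1+\gamma}}.$$
The label complexity will turn out to be
$$\Lambda(\epsilon,q)=D\epsilon^{-\frac2{1+\gamma}}+\sup_{(v,\ell)\in\mathcal U_q}\min\Big\{\frac A{s_\ell},\frac{A^2}q\Big\},\qquad \Lambda(\epsilon,0):=\Lambda(\epsilon,1).\tag{2}$$

The intuition for the second term is as follows. An edge of $S$ of length $\ell$ creates a wall in cost space across which the decision jumps. After $q$ calls, the position of such a wall can remain uncertain by $v$ when $(v,\ell)\in\mathcal U_q$. This leaves a mass $v^\gamma$ of designs that might be nearly degenerate.

To rule out harmful errors at true margin $s$, one must examine about $As$ of these designs, using $s^{-2}$ labels for each. Margins below $s_\ell$ are harmless. If $As\le q$, the solver can screen the designs one at a time. The worst remaining margin is $s=\max\{s_\ell,q/A\}$, at a cost of $A/s$ labels.

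### 2.2. Sequential Design with Rationed Solver Calls

Fix $\epsilon,\delta\in(0,1/2]$. We may assume $1\le q\le D/\epsilon$. A larger budget lowers $\Lambda$ by at most a constant factor, and at $q=1$ the algorithm below makes no calls during collection. Set
$$\lambda=\tfrac1{180},\qquad L=\Big\lceil\log_2\tfrac{KD}{\epsilon\delta}\Big\rceil,\qquad \epsilon_0=\frac{\epsilon}{C_0KL^2},\qquad s_0=\epsilon_0^{1/(1+\gamma)},$$
$$M=\frac{C_2DL}\epsilon,\qquad m=\lceil C_2L\rceil,\qquad \sigma=\kappa\sqrt{q/\Lambda(\epsilon,q)}.$$
The inverse-polylogarithmic factor $\kappa\le1$ is fixed in the proof. A number is *dyadic* if it is an integer power of two. Let $\mathcal T$ be the set of dyadic numbers in $[\epsilon/120,1/2]$, and let $\phi_t(y)=\min\{(y-t)_+,t\}$.

**Algorithm 1.**

1. Use at most $q/2$ calls to build the function $\hat\ell$ of Lemma 3, which we call the *atlas*.
2. For each $t\in\mathcal T$, draw $M_t=\lceil Mt\rceil$ independent designs $x_{t,i}\sim\mu$. At each design, repeat the following for $\rho=1,\frac12,\frac14,\dots$
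   - (a) Let $\bar c$ be the mean of $k=\lceil C_2L(\rho^{-2}+t^{-1})\rceil$ fresh labels.
   - (b) If $\rho\,\hat\ell(\bar c,\rho)\le\max\{\lambda t,\epsilon_0\rho^{-\gamma}\}$, stop.
   - (c) If $\rho\le\sigma$, draw $m$ more such means $\bar c_1,\dots,\bar c_m$. Stop if $w^*\big(\bar c\pm\frac5\lambda(\bar c_j-\bar c)\big)=w^*(\bar c)$ for all $j$ and both signs.

   Let $\bar c_{t,i}$ be the final value of $\bar c$.
3. Return a minimizer $\hat h\in\mathcal H$ of
$$\hat R(h)=\sum_{t\in\mathcal T}\frac1{M_t}\sum_{i=1}^{M_t}\phi_t\big(\ell_{\rm SPO}(h(x_{t,i}),\bar c_{t,i})\big).$$

The algorithm aborts before Step 2 exceeds $q/2$ calls or the label budget of Theorem 1. Data collection depends on $\mathcal H$ only through $D$.

### 2.3. Preliminaries for Theoretical Guarantees

Each stopping rule must certify that $r_{\bar c}$ approximates $r_{f(x)}$ on all of $S$. The first lemma reduces this to a geometric inequality.

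**Lemma 1.** Let $\|c-f\|\le\rho$. Then $|r_c-r_f|\le\rho$ on $S$. If also $b\ge\rho$ and $\|w-w^*(c)\|\le\ell/2+r_c(w)/b$ for all $w\in S$, then
$$|r_c(w)-r_f(w)|\le(\rho/b)\,r_c(w)+\rho\ell\qquad\text{for all }w\in S.$$

The next lemma certifies such inequalities in advance, for all cost directions.

**Lemma 2 (Compiling the solver).** Let $b\in(0,1]$ and $\ell\in[0,1]$. There is a deterministic preprocessing step that makes at most
$$2d\Big(\frac7b\Big)^{d-1}\ \text{ calls if }\ell=0,\qquad \frac{Cd^3}{\ell}\Big(\frac{25d}{b\ell}\Big)^{\frac{d-2}2}\log\frac{2d}{b\ell}\ \text{ calls if }\ell>0.$$
Afterwards, any $u$ with $\|u\|_\infty=1$ can be tested without further calls, so that:

1. If $\nu_S(u)>3db$, then $u$ is accepted.
2. If $u$ is accepted, then $\|w-w^*(u)\|\le8d\ell+(2d/b)\,r_u(w)$ for all $w\in S$.

Let $V$ be the set of dyadic numbers in $[s_0,1]$. Define
$$\ell_q(v)=\begin{cases}\min\{1,(q^2v^{d-2})^{-1/d}\}&\text{if }v\le q^{-1/(d-1)},\\0&\text{otherwise.}\end{cases}$$
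This function is nonincreasing, and $(v,\ell_q(v))\in\mathcal U_q$ whenever $\ell_q(v)>0$.

**Lemma 3 (Atlas).** There is a number $G$ with $2000\le G\le CL^4$ such that at most $q/2$ calls deterministically produce a function $\hat\ell(c,\rho)\in[0,1]$ with the following properties. Whenever $\|c\|\le1$ and $\|c-f\|\le\rho$:

1. $|r_c(w)-r_f(w)|\le\lambda r_c(w)+\rho\,\hat\ell(c,\rho)$ for all $w\in S$.
2. If $v\in V$, $\rho\le v$ and $\nu_S(f)\ge Gv$, then $\hat\ell(c,\rho)\le G\ell_q(v)$.

**Lemma 4 (Replicate test).** Fix $x$ and $\bar c$. Either the test in Step 2(c) passes with probability at most $(15/16)^m$, or
$$|r_{\bar c}(w)-r_{f(x)}(w)|\le\lambda r_{\bar c}(w)+4/k\qquad\text{for all }w\in S.$$

### 2.4. Risk Bound and Rates

**Theorem 1 (Upper bound).** Under Assumption 1, Algorithm 1 collects $\tilde O(\Lambda(\epsilon,q))$ labels using at most $q$ solver calls. With probability at least $1-\delta$,
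$$\mathrm{Reg}(\hat h)\le2\min_{h\in\mathcal H}\mathrm{Reg}(h)+\epsilon.$$

The theorem holds for every polytope and every finite class. It needs no disagreement coefficient, no lower bound on edge lengths, and no hard directional margin. Under Condition 1 it gives regret at most $\epsilon$.

## 3. Comparison with Other Sequential Designs

No design uses the two resources better, up to logarithms.

**Theorem 2 (Lower bound).** There are absolute constants $K_0,c_0>0$ with the following property. If $K\ge K_0$, $\epsilon\le1/44$ and $D\ge\log(2/\epsilon)$, then for all $d\ge2$ and $q\ge0$,
$$N(\epsilon,q)\ge c_0\,\Lambda(\epsilon,q)/\log^2(2/\epsilon).$$
This holds even if the output may be any map from $\mathcal X$ to $S$. Consequently,
$$N(\epsilon,q)=\tilde\Theta\big(\Lambda(\epsilon,q)\big).$$

The three corollaries assume the hypotheses of Theorem 2.

**Corollary 1 (Solver-free design).** In every dimension $d\ge2$,
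$$N(\epsilon,0)=\tilde\Theta\big(D\epsilon^{-\frac{2+\gamma}{1+\gamma}}\big).$$
Empirical SPO minimization on i.i.d. samples attains this rate.

This covers both benchmarks of Wan et al. (2026), including directional sampling with squared-loss elimination. Their main algorithm calls the solver when it eliminates models, so Theorem 2 applies with the number of calls it makes. Their Theorem 3 is consistent with ours, since its separating example has a single design and isolates the effect of the training loss.

**Corollary 2 (High dimension).** If $q\ge1$ and $d\ge\log_2q$, then
$$N(\epsilon,q)=\tilde\Theta\Big(D\epsilon^{-\frac2{1+\gamma}}+\min\Big\{D\epsilon^{-\frac{2+\gamma}{1+\gamma}},\ \frac{D^2}{q\epsilon^2}\Big\}\Big).$$

In the middle range, the product of labels and calls is about $D^2/\epsilon^2$, whatever the margin exponent.

**Corollary 3 (Critical budget).** Let $\gamma=1$ and $n=D/\epsilon$.

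1. If $q\ge n^{(d-1)/(d+3)}$, then $N(\epsilon,q)=\tilde\Theta(n)$, the same as with unlimited calls.
2. Fix $d$ and $p<(d-1)/(d+3)$, and let $D$ be polylogarithmic in $1/\epsilon$. There is $\alpha>0$ such that $q\le n^p$ forces $N(\epsilon,q)\ge n^{1+\alpha}$ for all small $\epsilon$.

## 4. Justifications of Assumptions

Assumption 1 is the soft-margin condition of Liu et al. (2023). For a fixed polytope, it holds with $\gamma=1$ when the mean costs are spread with bounded density across each wall.

Two other features of the model might appear to drive the results. First, Condition 1 allows $f\notin\mathcal H$. The lower bound largely survives without this freedom.

**Proposition 1.** If $q\ge D$, Theorem 2 remains true when only instances with $f\in\mathcal H$ are allowed.

Second, Step 3 of Algorithm 1 uses the solver. When the class contains the true cost directions, training can rely on directions alone.

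**Proposition 2.** Suppose Assumption 1 holds, and for some $h^*\in\mathcal H$ each $f(x)$ is a positive multiple of $h^*(x)$. A variant of Algorithm 1 attains regret at most $\epsilon$ with probability at least $1-\delta$. It uses $\mathrm{poly}(d)\cdot\tilde O(\Lambda(\epsilon,q))$ labels and at most $q$ solver calls, training included.

For such classes, with $d$ fixed and $q\ge D$, formula (2) is therefore also the minimax trade-off between labels and all solver calls.

## 5. Conclusion

Formula (2) gives the value of a solver call in units of labels. Normalization alone cannot improve the minimax rate. It does allow solver answers to be reused across scales, which is what the atlas exploits.

The lower bounds are worst-case over classes and polytopes, and they assume black-box access to $S$. Directional sampling may still help on particular instances. We have not optimized logarithmic factors or computation other than solver calls. The sharp trade-off for $\gamma>1$ remains open, as does the trade-off for regret relative to the best model of a misspecified class.

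## Appendix. Proofs

### A.1. Proofs of the Lemmas

**Proof of Lemma 1.** We have $r_f(w)=\max_{w'\in S}f^\top(w-w')$, and $S$ has diameter at most one. This gives the first claim. For the second, write
$$f^\top(w-w')=r_c(w)-r_c(w')+(f-c)^\top(w-w').$$
The last term has absolute value at most $\rho\ell+(\rho/b)(r_c(w)+r_c(w'))$. Since $\rho\le b$, maximizing over $w'$ gives the upper bound on $r_f(w)$. Taking $w'=w^*(c)$ gives the lower bound. ∎

**Proof of Lemma 2.** First let $\ell>0$. Fix a coordinate $j$, a value $u_j=\pm1$ and a coordinate $i\ne j$. Write cost vectors with this $j$th entry as $(y,z)$, where $z$ is the $i$th entry and $y\in\mathbb R^{d-2}$. For $\tau\in I:=\ell\mathbb Z\cap[-\frac12,\frac12]$, define
$$\Phi_\tau(y)=\max_{|z|\le4}\{\varphi(y,z)-\tau z\}.$$
This is a Lagrangian dual of the program over the slice $w_i=\tau$. It is concave and $\frac12$-Lipschitz in $y$.

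*Step 1: Approximate each $\Phi_\tau$.* Consider the Moreau envelope
$$\Psi_\tau(p)=\max_y\{\Phi_\tau(y)-\tfrac12\|y-p\|^2\}.$$
The maximizer is within distance $\frac12$ of $p$. The function $\Psi_\tau$ is concave, and $\Psi_\tau+\frac12\|\cdot\|^2$ is convex. For $y\in[-1,1]^{d-2}$,
$$\Phi_\tau(y)=\min_{p\in[-3/2,\,3/2]^{d-2}}\{\Psi_\tau(p)+\tfrac12\|y-p\|^2\}.\tag{3}$$
Indeed, "$\le$" follows from the definition, and equality holds at $p=y-g$ for a supergradient $g$ of $\Phi_\tau$ at $y$.

Cover the box in (3) by a grid with spacing at most $\sqrt{b\ell/d}$ and at most $(25d/(b\ell))^{(d-2)/2}$ points. By the two convexity properties, linear interpolation of $\Psi_\tau$ along one coordinate has error at most $b\ell/(8d)$. Multilinear interpolation therefore has error at most $b\ell/8$.

Each grid value is the maximum of a concave function of $(y,z)\in[-2,2]^{d-2}\times[-4,4]$, bounded by $O(d)$. One solver call gives a value and a supergradient of this function. For a concave function bounded by $B$ on a convex body of dimension at most $d$, the center-of-gravity method finds the maximum within $\xi$ using $O(d\log(2B/\xi))$ such evaluations (Bubeck 2015, Theorem 2.1).

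Take $\xi=b\ell/8$, interpolate, and substitute into (3). This gives $\hat\Phi_\tau$ with $|\hat\Phi_\tau-\Phi_\tau|\le b\ell/4$ on $[-1,1]^{d-2}$. There are at most $2d^2\cdot2/\ell$ choices of $(j,u_j,i,\tau)$, which gives the stated number of calls.

*Step 2: Build a surrogate solver.* For $|z|\le3$, let $\hat w_i(y,z)$ minimize $\hat\Phi_\tau(y)+\tau z$ over $\tau\in I$. We claim that
$$w_i^*(y,z+b)-\ell\le\hat w_i(y,z)\le w_i^*(y,z-b)+\ell.\tag{4}$$
Suppose the right inequality fails, and put $\tau=\hat w_i(y,z)-\ell$. Then $\tau>w_i^*(y,z-b)\ge-\frac12$, so $\tau\in I$.

The concave function $z'\mapsto\varphi(y,z')-\tau z'$ has a negative supergradient at $z-b$. Its maximum over $[-4,4]$ is thus attained at some $z'\le z-b$. Using this $z'$ in the definition of $\Phi_{\tau+\ell}$ gives
$$\Phi_{\tau+\ell}(y)+(\tau+\ell)z\ge\Phi_\tau(y)+\tau z+b\ell.$$
The two approximation errors total at most $b\ell/2$, so $\tau+\ell$ cannot be the minimizer. This is a contradiction. The left inequality is symmetric.

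*Step 3: The test.* Given $u$, choose $j$ with $|u_j|=1$. Accept if
$$\hat w_i(u-2be_i)-\hat w_i(u+2be_i)\le2\ell\qquad\text{for all }i\ne j.$$
If $\nu_S(u)>3b$, then $w^*(u\pm3be_i)=w^*(u)$, and (4) gives acceptance.

Conversely, acceptance and (4) give $w_i^*(u-be_i)-w_i^*(u+be_i)\le4\ell$. Put $w^0=w^*(u)$ and $w^\pm=w^*(u\pm be_i)$. By concavity of $\varphi$, we have $w_i^+\le w_i^0\le w_i^-$. Since $u^\top w^0\le u^\top w^\pm$, it follows that $(u\pm be_i)^\top(w^0-w^\pm)\le4b\ell$. Hence
$$(u\pm be_i)^\top(w-w^0)\ge-4b\ell\qquad\text{for all }w\in S.\tag{5}$$
With $\Delta=w-w^0$, this says $|\Delta_i|\le4\ell+r_u(w)/b$ for $i\ne j$. Also $|\Delta_j|\le r_u(w)+\sum_{i\ne j}|\Delta_i|$. Summing over coordinates proves part 2.

*The case $\ell=0$.* For each $j$ and each sign, call the solver at all points with $u_j=\pm1$ and other entries in $b\mathbb Z\cap[-3,3]$. Accept $u$ if all such points on its face hyperplane within sup-distance $2b$ returned the same vertex $w^0$. Part 1 is immediate.

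The convex hull of these points contains $u$ and $u\pm be_i$ for $i\ne j$. So $w^0$ is optimal for $u$, and (5) holds with $\ell=0$. The resulting bound on $\|w-w^0\|$ forces $w^0=w^*(u)$ and proves part 2. ∎

**Proof of Lemma 3.** If $d\ge\log_2q$, take $\hat\ell\equiv1$ and $G=2000$. Part 1 follows from Lemma 1. In part 2, $(G-1)v\le\nu_S(c)\le1$, so $v\le\frac14\le q^{-1/(d-1)}$. Then $\ell_q(v)\ge q^{-2/d}\ge\frac14$, which suffices.

Otherwise $d\le L$. Put $\Gamma=C_1dL^2$ and $G=16d\Gamma$. For each $v\in V$, apply Lemma 2 with $(b_v,\ell_v)=(\Gamma v,\Gamma\ell_q(v))$, provided both entries are at most one. The cost is bounded in two cases.

- If $\ell_q(v)=0$, then $v^{-(d-1)}<q$, and the cost is at most $2d(7/\Gamma)^{d-1}q$.
- Otherwise $\ell_q(v)^{-d/2}v^{-(d-2)/2}=q$, and the cost is at most $CLd^3(25d)^{(d-2)/2}\Gamma^{-(d-1)}q$.

Since $|V|=O(L)$, the total is at most $q/2$ when $C_1$ is large.

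Let $a=\|c\|_\infty$. Call $v$ *usable* if $2d\rho\le\lambda ab_v$ and its test was built and accepts $c/a$. Let $\hat\ell(c,\rho)$ be the minimum of $1$ and the numbers $16d\ell_v$ over usable $v$. Part 1 follows from Lemma 2 and Lemma 1, the latter with $b=ab_v/(2d)$.

For part 2, choose a dyadic $v'$ with $av'\in[v,2v)$. Then $v'\ge v$, and
$$da\ge\nu_S(c)\ge(G-1)v>3da\Gamma v'.$$
Thus $\Gamma v'<1$, $v'\in V$ and $\nu_S(c/a)>3d\Gamma v'$. If $\Gamma\ell_q(v')>1$, the claim is trivial. Otherwise $v'$ is usable, because $\lambda a\Gamma v'\ge\lambda\Gamma\rho\ge2d\rho$. Hence $\hat\ell(c,\rho)\le G\ell_q(v')\le G\ell_q(v)$. ∎

**Proof of Lemma 4.** Write $f=f(x)$. We may suppose that a single batch passes with probability at least $15/16$. Fix $w\in S$ and put
$$\Delta=w-w^*(\bar c),\qquad \xi=\bar c_1^\top\Delta,\qquad \alpha=\lambda r_{\bar c}(w)/5.$$
A passing batch satisfies $(\bar c\pm\frac5\lambda(\bar c_1-\bar c))^\top\Delta\ge0$, that is, $|\xi-r_{\bar c}(w)|\le\alpha$.

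Let $Z=\xi-\xi'$ for an independent copy $\xi'$, and let $\omega^2=\mathbb EZ^2$. Then $\mathbb P(|Z|>2\alpha)\le1/8$. Since $Z$ is a sum of $k$ independent centered terms bounded by $2/k$,
$$\mathbb EZ^4\le3\omega^4+(2/k)^2\omega^2.$$
If $\omega>\max\{4\alpha,2/k\}$, the Paley–Zygmund inequality gives $\mathbb P(|Z|>\omega/2)\ge(3/4)^2/4>1/8$, a contradiction. Hence $\omega\le4\alpha+2/k$.

By Chebyshev's inequality, $|\xi-f^\top\Delta|\le\omega$ with probability at least $1/2$. This event intersects the passing event, so
$$|f^\top\Delta-r_{\bar c}(w)|\le\alpha+\omega\le\lambda r_{\bar c}(w)+2/k.$$
This inequality is deterministic and holds for every $w$, so no union bound is needed. Taking $w=w^*(f)$ gives $r_f(w^*(\bar c))\le2/k$. The lemma follows from $r_f(w)=f^\top\Delta+r_f(w^*(\bar c))$. ∎

### A.2. Proof of Theorem 1

We analyze the algorithm without aborting, so that designs are processed independently. We then show that the budgets are respected with high probability.

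Since $\hat\ell\le1$, Step 2(b) stops once $\rho\le\max\{\lambda t,s_0\}$. The final radius therefore satisfies
$$\rho>\tfrac12\max\{\lambda t,s_0\}.\tag{6}$$
There are at most $2M$ sampled designs, and $O(L)$ rounds at each.

Call a sampled design *good* if every batch mean in every round $\rho$ is within $\rho$ of $f(x)$, and every passed test satisfies the conclusion of Lemma 4. Hoeffding's inequality in Hilbert space (Pinelis 1994) gives $\mathbb P(\|\bar c-f(x)\|>\rho)\le2e^{-k\rho^2/8}$. For large $C_2$, a design thus fails to be good with probability at most $\min\{\epsilon/60,\delta/(8M)\}$. All designs are good with probability at least $1-\delta/4$.

*Step 1: Accuracy at one design.* Let $e(x)=2\epsilon_0\lambda^{-1}\max\{\nu(x),s_0\}^{-\gamma}$. Fix $w\in S$, and write $Y=r_{\bar c}(w)$ and $r=r_{f(x)}(w)$. We claim that at a good design, $|Y-r|\le\lambda Y+\lambda t+e(x)$.

For a stop in Step 2(c), this follows from Lemma 4. For a stop in Step 2(b) with $\rho\ge\lambda\nu(x)/2$, it follows from Lemma 3 and (6), because $\epsilon_0\rho^{-\gamma}\le e(x)$. If $\rho<\lambda\nu(x)/2$, then $\nu_S(\bar c)>\rho/\lambda$, and it follows from (1) and Lemma 1. Rearranging,
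$$|Y-r|\le2\lambda(r+t)+2e(x).\tag{7}$$

Integrating the tail bound in Assumption 1 gives $\mathbb E\,e(x)\le2\epsilon_0\lambda^{-1}(1+K\log(1/\epsilon_0))$. For large $C_0$, this yields $2|\mathcal T|\,\mathbb E\,e(x)\le\epsilon/60$.

*Step 2: Accuracy of $\hat R$.* The function $\phi_t$ is 1-Lipschitz and constant on each side of $[t,2t]$. If $r\le t/2$ or $r\ge4t$, changing $r$ by at most $2\lambda(r+t)$ does not change $\phi_t(r)$. So (7) implies
$$|\phi_t(Y)-\phi_t(r)|\le6\lambda r\,\mathbf 1\{r/4<t<2r\}+2e(x).$$
The indicator is nonzero for at most three dyadic $t$. Also $\sum_t\phi_t(r)=(r-t_0)_+$ for $r\in[0,1]$, where $t_0=\min\mathcal T\le\epsilon/60$. Designs that are not good contribute at most $\epsilon/60$ in expectation. Therefore
$$|\mathbb E\hat R(h)-\mathrm{Reg}(h)|\le0.1\,\mathrm{Reg}(h)+\epsilon/20.$$

The estimate $\hat R(h)$ is a sum of independent terms in $[0,1/M]$. By Bernstein's inequality, with probability at least $1-\delta/4$, every $h\in\mathcal H$ satisfies
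$$|\hat R(h)-\mathbb E\hat R(h)|\le0.1\,\mathbb E\hat R(h)+6\log(8|\mathcal H|/\delta)/M.$$
For large $C_2$, these two bounds give
$$|\hat R(h)-\mathrm{Reg}(h)|\le\tfrac13\mathrm{Reg}(h)+\tfrac\epsilon3\qquad\text{for all }h\in\mathcal H.\tag{8}$$
Since $\hat h$ minimizes $\hat R$, the regret bound follows.

*Step 3: The budgets.* Here $\lesssim$ hides powers of $K$ and $L$, but not $\kappa$. Let $v(x)$ be the largest $v\in V$ with $Gv\le\nu(x)$, or $0$ if there is none. By Assumption 1,
$$\mu\{v(x)=v\}\lesssim\max\{v,s_0\}^\gamma.\tag{9}$$

Consider a good design with $v=v(x)>0$, and let $\ell=\ell_q(v)$. In every round with $\rho\le v$, Lemma 3 gives $\hat\ell\le G\ell$. Any test run in such a round passes, since its queries are within $(1+10/\lambda)\rho<Gv$ of $f(x)$. The loop therefore stops once
$$\rho\le v\quad\text{and}\quad\rho\le\max\Big\{\frac{\lambda t}{G\ell},\Big(\frac{\epsilon_0}{G\ell}\Big)^{\frac1{1+\gamma}},\sigma\Big\}.$$
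The second condition is void if $\ell=0$. Together with (6), this bounds the final radius:
$$\rho^{-2}\lesssim\max\{t,s_0,v\}^{-2}+\max\{t/\ell,s_\ell,\sigma\}^{-2}\lesssim\min\{F(x)/t,\ s_0^{-2}\},$$
where
$$F(x)=\frac1{\max\{s_0,v\}}+\frac{\ell}{\max\{s_\ell,\sigma\}}.$$
The terms involving $\ell$ are omitted when $v=0$ or $\ell=0$. By (9),
$$M\,\mathbb EF(x)\lesssim\frac D\epsilon s_0^{\gamma-1}+\sup_{(v,\ell)\in\mathcal U_q}\frac A{\max\{s_\ell,\sigma\}}\lesssim\frac\Lambda\kappa.$$
The last step uses (2): every pair in $\mathcal U_q$ has either $A/s_\ell\le\Lambda$ or $A\le\sqrt{q\Lambda}=\sigma\Lambda/\kappa$.

Let $W$ be the sum of the final values of $\rho^{-2}$ over all sampled designs. The variables $\min\{F(x_{t,i})/t,s_0^{-2}\}$ are independent, $M_t\le2Mt$, and $s_0^{-2}\lesssim\Lambda$. By Bernstein's inequality, outside a further event of probability $\delta/4$,
$$W\le P\Lambda/\kappa.$$
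Here $P\ge1$ is a fixed polynomial in $K$ and $L$ that does not depend on $\kappa$. Set $\kappa=1/(12mP)$.

A design uses $\lesssim\rho^{-2}+t^{-1}$ labels, so the total is $\lesssim W+M=\tilde O(\Lambda)$. Tests occur only at radii at most $\sigma$, so a design runs at most $2\sigma^2\rho^{-2}$ of them. Each test makes at most $3m$ calls. Step 2 thus makes at most $6m\sigma^2W\le q/2$ calls, and the algorithm does not abort. ∎

### A.3. Proof of Theorem 2

We place a prior on instances, so we may assume the design is deterministic. Since $N(\epsilon,0)\ge N(\epsilon,1)$, assume $q\ge1$. In this proof, $L=\log(2/\epsilon)$.

*Step 1: Guessing signs.* Suppose each design $x$ carries an independent uniform sign $\xi_x$, and each label at $x$ reveals a $\pm1$ coin of mean $\beta\xi_x$, where $\beta\le\frac12$. Let $N_x$ count the labels at $x$, and let $\mathrm{adv}_x=|\mathbb E[\xi_x\mid\text{transcript}]|$.

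Then $\mathbb E\,\mathrm{adv}_x$ is the total variation distance between the two conditional laws of the transcript. The two coins have Kullback–Leibler divergence at most $4\beta^2$. The chain rule and Pinsker's inequality, averaged over both directions, give
$$\mathbb E\,\mathrm{adv}_x\le\beta\sqrt{2\,\mathbb EN_x}.\tag{10}$$
A guess of $\xi_x$ is wrong with conditional probability at least $(1-\mathrm{adv}_x)/2$. Moreover, if the expected fraction of wrong guesses is at least $0.4$, then that fraction is at least $0.2$ with probability at least $1/4$.

*Step 2: The first term of (2).* Let $S=[-e_1/2,e_1/2]$ and $\beta=(11\epsilon)^{1/(1+\gamma)}\le\frac12$. Take $\lfloor D\rfloor$ equally likely designs of total mass $\beta^\gamma$, with labels $\pm e_1$ of mean $\beta\xi_xe_1$. Put the remaining mass on a design with constant label $e_1$. Let $\mathcal H$ consist of all these mean functions. Assumption 1 and Condition 1 hold.

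Guess the sign under which the output decision has smaller regret. A wrong guess costs at least $\beta/2$ at that design. If $n\le\lfloor D\rfloor/(50\beta^2)$, then (10) bounds the expected average advantage by $0.2$. With probability at least $1/4$, the regret is then at least $\beta^{1+\gamma}/10>\epsilon$. This proves the first term.

Now fix $(v,\ell)\in\mathcal U_q$ and let $s^*=\max\{s_\ell,q/A\}$. It remains to prove a lower bound of order $A/(L^2s^*)$. If $s^*>v/(C_4L)$, then
$$A/s^*\le C_4LD(s^*)^{\gamma-1}/\epsilon\le C_4LD\epsilon^{-2/(1+\gamma)},$$
and the first term suffices. So assume $s^*\le v/(C_4L)$ for a large constant $C_4$.

*Step 3: Polytopes with hidden walls.* Put $a=\ell/8000$, $b=v/64000$ and $\eta=\sqrt{8ab}$. Then $b\le a/8$ and $\eta\le a$.

By the Minkowski–Hlawka theorem (Hlawka 1943), $\mathbb R^{d-2}$ has a lattice packing of balls of radius $\eta$ with density at least $2^{-(d-2)}$. By averaging, some translate of the lattice meets the unit ball in a set $Z$ with $|Z|\ge(2\eta)^{-(d-2)}$. The set $Z'=(Z+Z)/2$ contains $Z$ and is $\eta$-separated. For $d=2$, both sets are a single point.

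Let $\mathcal G=(a\mathbb Z\cap[0,1])\times Z'$. Call the points of $(2a\mathbb Z\cap(0,1])\times Z$ *sites*. Sites are $2\eta$-separated, and the midpoint of any two lies in $\mathcal G$. Their number is at least
$$(4a)^{-1}(2\eta)^{-(d-2)}\ge2000\,\ell^{-1}(\ell v)^{-(d-2)/2}\ge2000q.$$

Give each site an offset $\theta_g\in[0,b]$, and set $\theta_g=0$ elsewhere in $\mathcal G$. Let $4S_\theta$ be the convex hull of the following points:

- the *floor points* $(-g,\ \frac12\|g\|^2-a\theta_g)$ for $g\in\mathcal G$;
- the *roof points* $(-g,\sqrt2)$ for $g\in\mathcal G$;
- the *apex* $(0,2)$.

Then $S_\theta$ lies in the ball of radius $\frac12$. Break ties by largest last coordinate, and then lexicographically. Under a cost $(p,1)$, floor point $g$ has value $\frac12\|g-p\|^2-a\theta_g$, up to a term independent of $g$.

**Claim A.** For each $u$, the answer $w^*(u)$ depends on the offset of at most one site, and this site is determined by $u$.

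If $u_d\le0$, every floor point loses to the roof point above it, so offsets are irrelevant. Otherwise scale $u$ to $(p,1)$. Call a site $g$ *live* if
$$\tfrac12\|g-p\|^2-ab\le\min_{g'\in\mathcal G}\tfrac12\|g'-p\|^2.$$
A site that is not live is suboptimal for every $\theta$. If two sites were live, the value of $\frac12\|\cdot-p\|^2$ at their midpoint would be at most the minimum plus $ab-\eta^2/2<0$. This is impossible, which proves the claim.

We strengthen the solver so that it reveals the offset of the live site, and say that the call *touches* that site.

**Claim B.** For a site $g$ and $y\in[0,2b]$, let $u(g,y)=\frac14\big(g-(\frac a2+y)e_1,\ 1\big)$. Then
$$\nu_{S_\theta}(u(g,y))\ge\tfrac18\min\{b,|y-\theta_g|\}.\tag{11}$$
For $y\ne\theta_g$, the optimal decision depends only on $g$ and the sign of $y-\theta_g$. Moreover, for $0<s\le\theta_g$ and all $w\in S_\theta$,
$$r_{u(g,\theta_g+s)}(w)+r_{u(g,\theta_g-s)}(w)\ge as/16.\tag{12}$$

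To prove this, work with the cost $4u(g,y)=(p,1)$ and the polytope $4S_\theta$. Let $g'=g-ae_1$, which is not a site. The value of $g$ minus that of $g'$ is $a(y-\theta_g)$, and their floor points are at most $2a$ apart.

Take any other $g''\in\mathcal G$, and put $\Delta=\|g''-p\|$.

- If $\Delta\ge a$, its value exceeds that of $g'$ by at least $\frac38\Delta^2-ab\ge2b\Delta$.
- If $\Delta<a$, it shares its first coordinate with $g$ or $g'$ and differs in the $Z'$ component. The excess is then at least $\eta^2/2-ab\ge2ab$.

In both cases the excess is at least $2b\max\{a,\Delta\}$. The floor point of $g''$ is within $\sqrt3(\Delta+a)+ab\le4\max\{a,\Delta\}$ of those of $g$ and $g'$. Roof points and the apex have excess at least $0.4$ and are within distance $4$.

The smallest ratio of excess to distance is a lower bound on the distance to degeneracy, which gives (11). Inequality (12) holds at each generating point, and hence on the convex hull. This proves the claim. The same reasoning gives $\nu_{S_\theta}(-e_d)\ge\frac18$, with the apex optimal.

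*Step 4: The learning problem.* Let $D'$ be the largest power of two not exceeding $D/L$, and let $Q$ be the power of two in $[1000q,2000q)$. Put
$$B=\min\{D',Q\},\quad U=Q/B,\quad J_0=(v/s_\ell)^\gamma,\quad m=\lceil c_1J_0/U\rceil,\quad J=Um,$$
$$s=\frac{200\,\epsilon J}{av^\gamma}=C_3s_\ell\frac J{J_0}.$$
Here $C_3=1.6\cdot10^6$, and $c_1$ is a small constant. We claim that
$$s\le CLs^*,\qquad ms\le b/4,\qquad v^\gamma/J\le Cs^\gamma.\tag{13}$$

Note that $1\le J_0\le v/s_\ell$ and $s_\ell/(DJ_0)=1/A$. The first bound follows from $J\le c_1J_0+U\le2J_0+4000qL/D$. If $m=1$, the second follows from the first when $C_4$ is large. If $m\ge2$, then $m\le J\le2c_1J_0$, so $ms\le4c_1^2C_3v\le b/4$. The third follows from $J\ge c_1J_0$.

Select $Q$ sites and split them into $B$ blocks of $U$ sites. A *candidate* is a pair $(g,y_i)$, where $g$ is a selected site and $y_i=b(m+i)/(2m)$ for $1\le i\le m$. Each block has $J$ candidates. Attach $D'/B$ designs to every candidate, each of mass $v^\gamma/(JD')$. Put the remaining mass on a design with constant label $-e_d$.

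The prior has two independent parts.

- In each block, independently choose one candidate $(g,y_i)$ uniformly, and set $\theta_g=y_i$. All other offsets are zero. The $D'$ designs attached to chosen candidates are *special*.
- Every attached design gets an independent uniform sign $\xi_x$. Its label is $u(g,y_i)-\frac12\zeta e_1$, where $\zeta$ is a $\pm1$ coin of mean $s\xi_x/2$.

Labels have norm at most one, and $f(x)=u(g,y_i+s\xi_x)$.

The class $\mathcal H$ has one member for each choice of candidates and of signs at the special designs. That member predicts $u(g,y_i+s\xi_x)$ at its special designs, $u(g,y_i)$ at the other attached designs, and $-e_d$ at the last design. Since $s\le1$, we have $J\le1/\epsilon$, so $\log|\mathcal H|\le D'\log(2J)\le D$. At a non-special design, $|y_i-\theta_g|\ge b/(2m)>s$. Condition 1 therefore holds by Claim B.

For Assumption 1, consider the mass of attached designs with $|y_i+s\xi_x-\theta_g|\le\tau$.

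- For $\tau<s$, it is zero.
- For $s\le\tau<b/4$, at most $1+8m\tau/b$ candidates per block qualify. The mass is at most $v^\gamma/J+8v^\gamma\tau/b\le C\tau^\gamma$, by (13) and $\gamma\le1$.
- For $\tau\ge b/4$, it is at most $v^\gamma\le C\tau^\gamma$.

Together with (11) and the margin of $-e_d$, this gives Assumption 1 with an absolute constant $K_0$.

*Step 5: The special designs stay hidden.* The likelihood of a transcript is a function of the signs times one indicator for each block's choice. Given the transcript, the signs are therefore independent of the chosen candidates. Revealing $S$ after collection does not help to guess them. If a block's chosen site has not been touched, its chosen candidate is uniform over the candidates at untouched sites.

Call a block *exposed* if its chosen site was touched or more than half of its sites were touched. At most $2q/U$ blocks have more than half of their sites touched. While at most half are touched, each call discovers the chosen site with probability at most $2/U$. The expected number of exposed blocks is thus at most $4q/U\le B/250$.

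In an unexposed block, each candidate has posterior probability at most $2/J$. By (10) and the Cauchy–Schwarz inequality over the $JD'$ attached designs,
$$\mathbb E\sum_{x\text{ special}}\mathrm{adv}_x\le\frac{D'}{250}+\frac2J\sum_x\mathbb E\,\mathrm{adv}_x\le\frac{D'}{250}+\frac{2s}J\sqrt{nJD'}.$$
This is at most $D'/5$ if $n\le c_2JD'/s^2$ for a small constant $c_2$.

At each special design, guess the sign under which the output has smaller regret. By Step 1, with probability at least $1/4$, at least a fifth of these guesses are wrong. By (12), the regret is then at least
$$\frac15\cdot\frac{v^\gamma}J\cdot\frac{as}{32}>\epsilon.$$
Hence, using (13),
$$N(\epsilon,q)>\frac{c_2JD'}{s^2}=\frac{c_2D'av^\gamma}{200\,\epsilon s}\ge\frac{A}{CL^2s^*}.$$
Taking the supremum over $\mathcal U_q$ completes the proof. ∎

### A.4. Other Proofs

**Proof of Corollaries 1–3.** Both terms inside the minimum in (2) increase with $v$ and $\ell$. The rate in Corollary 1 follows because $(1,1)\in\mathcal U_1$. Corollary 2 follows because $(\frac14,\frac14)\in\mathcal U_q$ when $d\ge\log_2q$.

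For i.i.d. sampling, let $\Delta(x)=w^*(h(x))-w^*(f(x))$. By (1), for every $t>0$,
$$\mathbb E(c^\top\Delta)^2\le\mathbb E\|\Delta\|\le\mathrm{Reg}(h)/t+Kt^\gamma.$$
Take $t=\mathrm{Reg}(h)^{1/(1+\gamma)}$. By Bernstein's inequality, a given $h$ with regret above $\epsilon$ has empirical risk at most that of $h^*$ with probability at most $\exp(-n\epsilon^{(2+\gamma)/(1+\gamma)}/(CK))$. A union bound finishes Corollary 1.

Now let $\gamma=1$. On $\mathcal U_q$ we have $(\ell v)^{d-1}\le q^{-2}$, so $A^2/q\le n^2q^{-(d+3)/(d-1)}$. This proves part 1 of Corollary 3. At $v=\ell=q^{-1/(d-1)}$, the minimum in (2) equals
$$\min\big\{D\epsilon^{-3/2}q^{-5/(2d-2)},\ n^2q^{-(d+3)/(d-1)}\big\}.$$
Both entries exceed $n$ by a polynomial factor when $p<(d-1)/(d+3)\le(d-1)/5$. This proves part 2. ∎

**Proof of Proposition 1.** Step 2 of Appendix A.3 already has $f\in\mathcal H$. If $q\ge D$, then $B=D'$, so each candidate has one design. Set $\xi_x=0$ at non-special designs. Then $f\in\mathcal H$, and only Step 5 needs to change.

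Fix a block. Halt the run just before it exceeds $40n/B$ labels in that block or $40q/B$ calls touching it. On any run, this rule would halt for at most $B/20$ of the blocks. Consider three joint laws of the hidden variables and the halted transcript:

- Under $\mathbb P_0$, the block responds with fair coins and zero offsets.
- Under $\mathbb P_1$, it responds with the true coins and zero offsets.
- Under $\mathbb P_2$, it responds truthfully.

Under $\mathbb P_0$, the block's candidate and sign are independent of the transcript. Its special design receives at most $40n/(BJ)$ labels in expectation. Its chosen site is touched with probability at most $40q/Q\le0.04$.

If $n\le c_2JD'/s^2$ with $c_2$ small, Pinsker's inequality gives $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le0.005$. The runs under $\mathbb P_1$ and $\mathbb P_2$ agree until the chosen site is touched, so $\mathrm{TV}(\mathbb P_1,\mathbb P_2)\le0.045$.

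Any guess based on the halted transcript and $S$ is therefore wrong with probability at least $0.45$. After subtracting the halting probability and averaging over blocks, the expected fraction of wrong guesses is at least $0.4$. The proof ends as before. ∎

**Proof of Proposition 2.** Replace the test in Step 2(c) by
$$w^*(\bar c\pm\sqrt d\,\rho\,e_i/\lambda)=w^*(\bar c)\qquad\text{for all }i.$$
Return any $\hat h\in\mathcal H$ such that, at every sampled design, some positive multiple of $\hat h(x)$ is within the final radius $\rho$ of $\bar c$. This needs no solver, and $h^*$ qualifies when all designs are good.

The new test passes once $\nu(x)>(1+\sqrt d/\lambda)\rho$. Step 3 of Appendix A.2 therefore holds with $G\sqrt d$ in place of $G$ and $2d+1$ calls per test. This costs a factor polynomial in $d$.

The convex hull of the test points contains the ball of radius $\rho/\lambda$ about $\bar c$. A pass thus gives the hypothesis of Lemma 1 with $b=\rho/\lambda$ and $\ell=0$. Consequently, under every stopping rule, (7) holds with $r=r_{f'}(w)$ for *every* $f'$ within $\rho$ of $\bar c$, with the same $e(x)$. In particular, (8) still holds.

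Take $f'$ to be the multiple of $\hat h(x)$, and $w=w^*(\hat h(x))$. Then $r=0$, so $\phi_t(Y)\le\min\{t,2e(x)\}$. Hence
$$\hat R(\hat h)\le\sum_t\frac1{M_t}\sum_i\min\{t,2e(x_{t,i})\}.$$
The right side has mean at most $\epsilon/60$ and independent terms in $[0,1/M]$. By Bernstein's inequality, it is at most $\epsilon/3$ with probability at least $1-\delta/4$. Then (8) gives $\mathrm{Reg}(\hat h)\le\epsilon$. ∎
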